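# Prior-Dependent Bounds for the Maximum Entropy Relaxation Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of linear segments in the relaxation path of the maximum entropy problem with max-norm constraints, over $n$ letters of unit multiplicity. Dubiner and Singer bounded this number by $n^2$. We prove the bound $O(n(\kappa+\sqrt n)\log n)$ for every positive prior and every observed distribution. Here $\kappa$ is the largest $k$ such that some $k$ prior probabilities agree within a factor $1+1/k$. As a function of $n$ and $\kappa\ge\sqrt n$, the bound is optimal up to the logarithm. We then turn to Zipf priors with a fixed exponent $\alpha$ and a fixed offset. For $0<\alpha\le1$, the worst case over all observed distributions is $\Theta(n^{(2\alpha+2)/(\alpha+2)})$, which is $\Theta(n^{4/3})$ for the classical Zipf law. For $1<\alpha\le(1+\sqrt5)/2$, it is $n^{(3\alpha+1)/(2\alpha+1)}$ up to logarithmic factors.

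## 1 Introduction

Relaxed maximum entropy estimation selects the distribution closest to a prior among those that match the observations within a tolerance (Dudík et al., 2007). Dubiner and Singer (2011) showed that, for a max-norm tolerance, one piecewise linear function $\mu(\nu)$ encodes the solutions for all tolerances. Its number of segments governs the cost of tracking it. Their Theorem 4.2 bounds this number by $n^2$, and they obtain $n+1$ for the uniform prior. The same bounds appear in the extended account of Dubiner, Gavish and Singer (2013). The uniform case is equivalent to the path of Huber's location estimator, for which Thompson et al. (2022) also prove a linear bound. The Lasso path, by contrast, can be exponentially long (Mairal and Yu, 2012).

Priors in language processing are far from uniform. Dubiner and Singer experimented with the Zipf prior $u_j\propto1/(j+2)$ and saw far fewer than $n^2$ segments. We know of no published subquadratic bound for this prior that holds for all observed distributions.

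In this paper we prove bounds that depend on the prior and hold for every observed distribution. Letters have unit multiplicity throughout. We fix the setting in Sec. 2 and describe the path in more convenient coordinates in Sec. 3. In Sec. 4 we prove the bound $O(n(\kappa+\sqrt n)\log n)$, which shows that a path of quadratic length requires $\Omega(n/\log n)$ nearly equal prior probabilities. In Sec. 5 we sharpen the bound for $u_j\propto(j+c)^{-\alpha}$, with $\alpha>0$ and $c\ge0$ fixed. Sec. 6 supplies the lower bounds. For Zipf priors, the resulting bounds on the worst-case number of segments are as follows.

| Exponent | Lower bound | Upper bound |
|---|---|---|
| $0<\alpha\le1$ | $\Omega(n^{(2\alpha+2)/(\alpha+2)})$ | $O(n^{(2\alpha+2)/(\alpha+2)})$ |
| $1<\alpha\le(1+\sqrt5)/2$ | $\Omega(n^{(3\alpha+1)/(2\alpha+1)})$ | $O(n^{(3\alpha+1)/(2\alpha+1)}\log^{7/2}n)$ |
| $\alpha>(1+\sqrt5)/2$ | $\Omega(n^{(3\alpha+1)/(2\alpha+1)})$ | $O(n^{3/2}\log n)$ |

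In particular, the worst case for the prior in Dubiner and Singer's experiments is $\Theta(n^{4/3})$. We close with open questions in Sec. 7.

Two of our counting arguments adapt known ideas. Sec. 4 sums over pairs of lines with weights inverse to their angle, as in Córdoba (1977). The count of spans in Sec. 5 is modeled on the $O(nk)$ bound for the first $k$ levels of a line arrangement (Alon and Győri, 1986; Clarkson and Shor, 1989). We prove the versions that we need.

## 2 Notations and Problem Setting

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. We are given a prior distribution $\boldsymbol u$ with positive entries and an observed distribution $\boldsymbol q$. For $\nu>0$, the problem is to minimize $\sum_jp_j\log(p_j/u_j)$ over distributions $\boldsymbol p$ with $\|\boldsymbol p-\boldsymbol q\|_\infty\le1/\nu$. Dubiner and Singer also allow letters to have multiplicities. Integer multiplicities reduce to our setting by repeating letters, and all parameters then refer to the expanded alphabet.

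Put $F(x)=\max\{-1,\min\{1,x\}\}$. At a point $(\nu,\mu)$ define
$$x_j=\mu u_j-\nu q_j,\qquad G=\sum_jF(x_j),$$
$$I_+=\{j:x_j\ge1\},\qquad I_0=\{j:|x_j|<1\},\qquad I_-=\{j:x_j\le-1\}.$$

We use the following facts (Dubiner and Singer, 2011, Secs. 3–4; Dubiner et al., 2013, Secs. 2–3). The optimum is $p_j=q_j+F(x_j)/\nu$, evaluated at any zero of $G(\nu,\cdot)$. There is $\nu_\infty\in(0,\infty]$ such that for $0<\nu<\nu_\infty$ the zero $\mu(\nu)$ is unique and has $I_0\ne\emptyset$. The function $\mu(\nu)$ is continuous and piecewise linear, and $I_0=[n]$ for small $\nu$. For $\nu\ge\nu_\infty$, every zero has $I_0=\emptyset$, and $\mu(\nu)$ is continued by a single ray.

The *path* is the graph of $\mu$ over $(0,\nu_\infty)$. Thus $G$ is negative below the path and positive above it. We write $K(\boldsymbol u)$ for the maximum, over all $\boldsymbol q$, of the number of linear segments of $\mu(\nu)$.

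For a nonempty $J\subseteq[n]$, let $\kappa(J)$ be the largest $k$ such that some $k$ indices of $J$ satisfy $\max u_j\le(1+1/k)\min u_j$. The parameter in our general bound is $\kappa=\kappa([n])$.

## 3 Problem Reformulation

Call $r_j=q_j/u_j$ the *center* of $j$, so that $x_j=u_j(\mu-\nu r_j)$. Scaling $\boldsymbol u$, or applying an increasing affine map to the centers, changes the coordinates $(\nu,\mu)$ linearly and preserves the number of segments. We therefore normalize $\min_ju_j=1$ and let $\boldsymbol r$ range over all of $\mathbb R^n$. Call $w_j=1/u_j\in(0,1]$ the *width* of $j$.

We work in the coordinates $t=1/\nu$ and $z=\mu/\nu$, which take lines to lines. The path is traversed in the direction of *decreasing* $t$, and words such as "earlier" refer to this order. We have $x_j=u_j(z-r_j)/t$, so $x_j=\pm1$ on the lines
$$\ell_{\pm j}:\quad z=r_j\pm w_jt .$$
Define
$$M=|I_+|-|I_-|,\qquad U=\sum_{j\in I_0}u_j,\qquad Q=\sum_{j\in I_0}u_jr_j .$$
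Then
$$\Gamma:=tG=Uz-Q+Mt, \tag{1}$$
and the slope $dz/dt$ of the path is $b=-M/U$.

Call $\boldsymbol r$ *generic* if its coordinates are linearly independent over the field $\mathbb Q(u_1,\dots,u_n)$. Generic vectors are dense.

**Lemma 3.1** *For generic $\boldsymbol r$, the path meets the lines $\ell_{\pm j}$ at isolated points, one line at a time. At each such point it crosses the line and changes slope. At a crossing of $\ell_{\pm j}$, the quantity $U(\pm w_j-b)$ has the same nonzero value on both sides, and it is positive exactly when the crossing is upward.*

**Proof** Suppose that a point of the path lies on lines of two indices $i,j$. Since $r_i\ne r_j$, the lines are not parallel, so $t$ and $z$ are linear combinations of $r_i,r_j$ over the field. The set $I_0$ is nonempty and omits $i,j$. Hence $\Gamma=0$ is a nontrivial relation among the centers, a contradiction. A piece of the path along $\ell_{\pm j}$ would give the relation $Ur_j=Q$, which is also impossible.

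Moving $j$ between $I_0$ and $I_\pm$ changes $U$ and preserves $M\pm w_jU=U(\pm w_j-b)$. This value is nonzero because the path does not run along the line. The remaining assertions follow. ∎

A crossing is an *exit* if its index leaves $I_0$, and a *return* otherwise. An *excursion of $j$* is the part of the path from an exit of $j$ into $I_+$ to the next return of $j$. By Lemma 3.1, $b<w_j$ on both sides of that exit and $b>w_j$ on both sides of that return.

**Lemma 3.2** *(i) If every generic $\boldsymbol r$ has at most $N$ excursions, then $K(\boldsymbol u)\le4N+n+3$.*

*(ii) Fix any $\boldsymbol r$. Suppose that, for each $j$ in a set of indices, $G$ changes sign at least $N_j$ times on a compact segment of $\ell_{+j}$ along which $I_0\ne\emptyset$. Then $K(\boldsymbol u)\ge\sum_jN_j$.*

**Proof** (i) Negating $\boldsymbol r$ and $z$ exchanges $I_+$ and $I_-$. Hence a generic path has at most $2N$ returns and $2N+n$ exits. This gives at most $4N+n+2$ segments, including the final ray.

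Approximate an arbitrary $\boldsymbol r$ by generic vectors. Since $G$ is monotone in $\mu$ and its zero is unique, the corresponding functions converge pointwise on $(0,\nu_\infty)$. Passing to a subsequence along which the breakpoints converge in $[0,\infty]$ gives the same bound on that interval. The final ray adds one segment.

(ii) The hypothesis survives a small perturbation, so we may take $\boldsymbol r$ generic. Each sign change gives a point of the path on $\ell_{+j}$. By Lemma 3.1, these points are distinct breakpoints. ∎

Until Sec. 6 we assume that $\boldsymbol r$ is generic. Along the path, set
$$H=\max\{|I_+|,|I_-|\},\qquad R=n-2H=|I_0|-|M| .$$
A return from $I_+$ has $b>0$, and thus $M<0$, on both sides. Likewise, a return from $I_-$ has $M>0$. Only the smaller of the two sets can therefore lose an index, and $H$ never decreases.

We call a crossing that increases $H$ a *tick*. Each tick lowers $R$ by $2$. Since $|M|=|\sum_{I_0}x_j|<|I_0|$, we have
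$$1\le R\le|I_0|\le U. \tag{2}$$
In particular, there are fewer than $n/2$ ticks. The next lemma limits how negative $G$ can be on a chord of the path.

**Lemma 3.3** *Let $X,X'$ be points of the path with $I_-(X)\subseteq I_-(X')$, and let the chord $XX'$ have slope $\beta\ge0$. Put $E=I_-(X')\setminus I_-(X)$ and $S=\sum_{e\in E}(1+\beta u_e)$. At a point of the chord whose abscissa is at distance $h$ from that of the nearer endpoint,*
$$G\ge-2|E|\qquad\text{and}\qquad\Gamma\ge-Sh .$$

**Proof** On the chord each $x_e$ is affine in $\nu$. For $e\notin E$, the term $F(x_e)$ is either constantly $-1$ or equal to $\min\{1,x_e\}$. The sum of these terms is concave in $\nu$. It is at least $-|E|$ at both ends, and hence throughout. The other terms sum to at least $-|E|$, which proves the first inequality.

For the second, write
$$tF(x_e)=\min\{t,tx_e\}+\max\{0,-t-tx_e\},$$
where $tx_e$ is affine in $t$ with slope $\beta u_e$. The first term is concave. The second is affine for $e\notin E$. For $e\in E$ it is convex, and its slope increases by at most $1+\beta u_e$.

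Sum over $e$, and subtract from the concave part and the convex part their linear interpolants. The interpolants add up to zero. The concave part becomes nonnegative. The convex part vanishes at both ends and has slopes in $[-S,S]$. ∎

Along $\ell_{+j}$ we have
$$x_e=w_ju_e+u_e(r_j-r_e)\nu. \tag{3}$$
The constant term is positive, so $I_-$ can only grow along $\ell_{+j}$.

Call an excursion *regular* if its opening exit is not a tick. Fewer than $n/2$ excursions are not regular. At both ends of a regular excursion, $|I_-|=H$. If a regular excursion of $j$ contains $d$ ticks, Lemma 3.3 therefore applies to the piece of $\ell_{+j}$ beneath it, with $\beta=w_j$ and $|E|=d$. Since $G<0$ inside that piece, $d\ge1$.

## 4 The Function $\mu(\nu)$ for an Arbitrary Prior

We count excursions through pairs of lines. Put
$$\delta_{ij}=\frac{|w_i-w_j|}{w_i+w_j}=\frac{|u_i-u_j|}{u_i+u_j}.$$
If $\delta_{ij}>0$, let $t_{ij}\in\mathbb R$ be the abscissa at which $\ell_{+i}$ and $\ell_{+j}$ meet.

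Consider a regular excursion of $j$ with $d$ ticks, and an index $i$ with $\delta_{ij}>0$. For $t$ in the interior of the excursion, write $s=|t-t_{ij}|$ and let $X$ be the point of $\ell_{+j}$ with abscissa $t$. We say that $i$ *marks* the excursion if, for some such $t$:

- (a) the $t$-range of the excursion has length at least $\delta_{ij}s$;
- (b) the path passes at least $\delta_{ij}w_js$ above $X$;
- (c) $\Gamma(X)\le-4ds$.

We show that one pair of indices produces few marks, while many simultaneous excursions produce many.

**Lemma 4.1** *An index $i$ marks $O(\delta_{ij}^{-1}\log n)$ excursions of $j$.*

**Proof** Write $\delta=\delta_{ij}$ and choose a witness $t$ for each marked excursion. Condition (c) and the inequality $G\ge-2d$ give $s\le t/2$. Hence $t_{ij}>0$ and $s\le t_{ij}$.

Distinct excursions of $j$ have disjoint ranges. By (a), at most $2+4/\delta$ of them have $s\in[\sigma,2\sigma]$, for any $\sigma>0$. Put $\sigma_0=t_{ij}/(8n)$. Summing over dyadic $\sigma$ bounds the number with $s\ge\sigma_0$ by $O(\delta^{-1}\log n)$.

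Among the others, discard the at most three whose range contains $t_{ij}$ or $t_{ij}\pm\sigma_0$. Number the rest $1,\dots,m$ in the order of traversal, and assume $m\ge2$. Consider the piece of $\ell_{+j}$ from the start of the first to the end of the last. On it, $\nu$ grows by a factor of at most $1+2/(7n)$.

By (3), each $F(x_e)$ is monotone on this piece. If it increases, then $0<u_e(r_j-r_e)\nu<1$ at the start, so it increases by at most $2/(7n)$. Since $G$ vanishes at both ends, the decreasing terms lose at most $2/7$ in total. Thus $G>-1$ on the piece, and every index that joins $I_-$ on it has $x_e<0$ throughout.

Let $E_h$ be the set of indices that join $I_-$ along $\ell_{+j}$ beneath excursion $h$. Put
$$B_h=\sum_{h'\ge h}\ \sum_{e\in E_{h'}}w_ju_e,\qquad B_{m+1}=0.$$
Let $X,t,s,d$ belong to excursion $h$. At $X$, every $e\in E_{h'}$ with $h'>h$ has $-1<x_e<0$. Move vertically from $X$ up to the path. By (b), each such $F(x_e)$ gains at least $\min\{1,\delta w_ju_es/t\}$. No term decreases, and the total gain is $-G(X)<1$. Therefore $-\Gamma(X)\ge\delta sB_{h+1}$.

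The range of the excursion omits $t_{ij}$, so $s>0$ and one of its ends is within $s$ of $t$. Lemma 3.3 gives $-\Gamma(X)\le(d+B_h-B_{h+1})s$. Combining these inequalities with (c), we get
$$d+B_h-B_{h+1}\ge\max\{4d,\delta B_{h+1}\}\ge2d+\tfrac{\delta}{2}B_{h+1}.$$
Hence $B_h\ge1+(1+\delta/2)B_{h+1}$.

At the return that ends excursion $1$, all indices of $E_2,\dots,E_m$ lie in $I_0$, and $b>w_j$. Thus $B_2\le w_jU<|M|\le n$. It follows that $m=O(\delta^{-1}\log n)$. ∎

**Lemma 4.2** *Let $t$ be interior to a regular excursion of $j$ with $d$ ticks. Let $A$ be a nonempty set of other indices $i$ whose lines $\ell_{+i}$ lie, at $t$, weakly between $\ell_{+j}$ and the path. There is $A'\subseteq A$ with $|A'|\ge|A|/2-d$ such that every $i\in A'$ with $\delta_{ij}\ge8d/|A|$ marks the excursion.*

**Proof** Since $\delta_{ij}<1$, we may assume $|A|>8d$. Let $X$ be the point of $\ell_{+j}$ at $t$, and put $y_i=1-x_i(X)\ge0$ for $i\in A$. Moving from $X$ up to the path raises $F(x_i)$ by $\min\{2,y_i\}$.

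Let $A_0$ consist of the $\lceil|A|/2\rceil$ indices with smallest $y_i$. For $i\in A_0$,
$$\tfrac12|A|\min\{2,y_i\}\le-G(X)\le2d, \tag{4}$$
so $y_i\le1/2$. If $\delta_{ij}>0$, the vertical gap between the two lines is $|w_i-w_j|s$, where $s=|t-t_{ij}|$. This gives (b), and also
$$ty_i=u_i|w_i-w_j|s=(1+u_iw_j)\,\delta_{ij}s. \tag{5}$$
If $\delta_{ij}\ge8d/|A|$, then (4) and (5) give (c).

It remains to obtain (a) for all but $d$ indices of $A_0$. Let $(t^*,z^*)$ be the start of the excursion, and let $H^*$ be the value of $H$ there. Put $h=t^*-t$ and $Z=(t,z^*)$. The point $Z$ lies $w_jh$ above $X$. We claim that all but at most $d$ indices of $A_0$ satisfy
$$t\,(1-x_i(Z))\le h. \tag{6}$$
If $Z$ is above the path, then $x_i(Z)\ge1$ for all of them.

Otherwise, follow the horizontal segment from $(t^*,z^*)$ to $Z$. Both $I_+$ and $I_-$ grow along it. Thus $|I_-|\ge H^*$ on the segment. Also $|I_+|\le|I_+(Z)|\le H^*+d$, because $Z$ is on or below the path. By (1), $\partial\Gamma/\partial t=M\le d$, and so $\Gamma(Z)\ge-dh$. Each index of $A_0$ that violates (6) has $1/2\le x_i(Z)<1$, and adds more than $h$ to $\Gamma$ as we move from $Z$ up to the path. This proves the claim.

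Let $A'$ consist of the indices of $A_0$ that satisfy (6). For these, $ty_i\le(1+u_iw_j)h$. By (5), $\delta_{ij}s\le h$, which gives (a). ∎

We combine the two lemmas in a form that also serves in Sec. 5.

**Lemma 4.3** *Let $J\subseteq[n]$ be nonempty, and let $\mathcal A$ be a set of at most $a$ ticks, where $1\le a\le n$. The number of excursions of indices in $J$ that contain a tick of $\mathcal A$ is*
$$O\Big(n\log n+\big(\kappa(J)+\sqrt{|J|}\big)\sqrt{na}\,\log n\,\log(2n/a)\Big).$$

**Proof** Write $k=\kappa(J)$. An interval of length $1/(3k)\le\log(1+1/(k+1))$ contains $\log u_i$ for at most $k$ indices $i\in J$. If $\delta_{ij}\le y\le1/2$, then $|\log(u_i/u_j)|\le3y$. Consequently,
$$|\{i\in J:\delta_{ij}\le y\}|\le k+18k^2y\qquad(0\le y\le1/2). \tag{7}$$
Summing over dyadic ranges of $\delta_{ij}$ gives
$$\sum_{i\in J:\ \delta_{ij}\ge1/(2k)}\delta_{ij}^{-1}=O(|J|+k^2\log n).$$
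By Lemma 4.1, the total number of marks with $i,j\in J$ and $\delta_{ij}\ge1/(2k)$ is $O(W)$, where
$$W=n\big(k+\sqrt{|J|}\big)^2\log^2n .$$

It suffices to count regular excursions. Fix a power of two $D\le n$, and consider those with $D\le d<2D$ ticks. Each contains a tick of $\mathcal A$. Each also contains a tick whose ordinal number is divisible by $D$. Hence some set of at most $a_D=\min\{a,n/D\}$ ticks meets them all. Assign each excursion to one tick of this set that it contains.

Suppose that a tick receives $P\ge C(k\sqrt D+D)$ excursions, where $C$ is a large absolute constant. They belong to distinct indices. Order these indices by the heights of their lines $\ell_{+i}$ at the tick, and let $A$ be the highest $\lceil P/2\rceil$. Apply Lemma 4.2 to each remaining index $j$.

We have $|A'|\ge P/4-2D$. By (7), at most $10k+576k^2D/P$ indices of $J$ have $\delta_{ij}<\max\{32D/P,1/(2k)\}$. For large $C$, each of these $\lfloor P/2\rfloor$ excursions thus receives at least $P/8$ of the marks counted above.

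The sum of $P^2$ over such ticks is therefore $O(W)$. By the Cauchy–Schwarz inequality, the number of excursions for this $D$ is
$$O\big(a_D(k\sqrt D+D)+\sqrt{a_DW}\big).$$
Finally, $\sum_Da_D\sqrt D=O(\sqrt{na})$, $\sum_Da_DD=O(n\log n)$, and $\sum_D\sqrt{a_D}=O(\sqrt a\log(2n/a))$. ∎

**Theorem 4.4** *For every positive prior on $n$ letters of unit multiplicity, and every observed distribution, the function $\mu(\nu)$ has*
$$O\big(n(\kappa+\sqrt n)\log n\big)$$
*linear segments. The implied constant is absolute.*

**Proof** Every excursion contains a tick, possibly its opening exit. Apply Lemma 4.3 with $J=[n]$, all ticks, and $a=n$. Then use Lemma 3.2(i). ∎

## 5 Zipf Prior

Fix $\alpha>0$ and $c\ge0$. In statements about Zipf priors, implied constants may depend on these two parameters. In our normalization the prior is
$$u_j=\Big(\frac{n+c}{j+c}\Big)^{\alpha}\le\Big(\frac nj\Big)^\alpha .$$
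Among any $k$ indices of $[m]$, two have a prior ratio of at least $1+\alpha(k-1)/(m+c)$. Hence $\kappa(J)=O(\sqrt m)$ for $J\subseteq[m]$. In particular, Theorem 4.4 gives $K(\boldsymbol u)=O(n^{3/2}\log n)$ for every $\alpha$.

To do better, we bound the increases of the slope $b$. A *phase* is a maximal part of the path on which $M<0$. No return is possible when $M=0$, so a phase opens with a tick, which we include in it. During a phase $I_-$ only grows, and the ticks are exactly the exits into $I_-$. In particular, the ticks of one phase have distinct indices.

Suppose that a phase has $T$ ticks and that $R=R_0$ just before it. Put $\theta=2T/R_0<1$. Since $\theta\le\log(R_0/(R_0-2T))$, we have
$$\sum_{\text{phases}}\theta\le\log n. \tag{8}$$
The following lemma holds for any prior.

**Lemma 5.1** *Throughout a phase, $0<b\le\theta$. If $(b,U)$ and $(b',U')$ belong to an earlier and a later segment of the phase, then*
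$$b'-b\le\frac{2}{\min\{U,U'\}}\sum_e(1+\theta u_e), \tag{9}$$
*where $e$ runs over the indices of the ticks between the two segments.*

**Proof** The slope is positive because $M<0$. Suppose that some segment of the phase has $b>\theta$, and take the first one. Every index that has returned so far in the phase has width below $\theta$. Thus the members of $I_0$ with width above $\theta$ were in $I_0$ just before the phase, when $|I_0|=R_0$. Using $u_j\ge1$, we obtain the contradiction
$$R=\sum_{I_0}(1-bu_j)<\sum_{I_0}(1-\theta u_j)\le R_0(1-\theta)=R_0-2T\le R .$$

For (9), join interior points of the two segments by a chord. Its slope $\beta$ is an average of slopes of the path, so $0<\beta\le\theta$. At a small distance $h$ in $t$ from the earlier end, $\Gamma=-hU(\beta-b)$ on the chord. At a small distance $h$ from the later end, $\Gamma=-hU'(b'-\beta)$. Lemma 3.3 gives $\beta-b\le S/U$ and $b'-\beta\le S/U'$. Adding these proves (9). ∎

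**Theorem 5.2** *For the Zipf prior with fixed $0<\alpha\le1$ and $c\ge0$, we have $K(\boldsymbol u)=O(n^{(2\alpha+2)/(\alpha+2)})$.*

**Proof** By Lemma 3.2(i), it suffices to count excursions. Consecutive widths differ by at least $\alpha/(n+c)$, so an interval of length $y$ contains $O(1+ny)$ widths.

An excursion of $j$ ends in a phase with $w_j<\theta$. By (8), there are $O(n\log n)$ such pairs of an index and a phase. For each pair, discard the first excursion of that index ending in that phase. Each remaining excursion lies within one phase.

For a power of two $k\le n$, say that an excursion has *level* $k$ if the smaller of the values of $|I_0|$ on its first and last segments lies in $[k,2k)$. Fix $k$. Call a tick *late* if $R<2k$ just before it. The whole path has at most $k$ late ticks.

Within a phase, the *span* of $j$ runs from the first to the last crossing of $\ell_{+j}$ at which $|I_0|<2k$. By (2), every tick in a span is late. Each level-$k$ excursion of $j$ has an end in the span, so all but at most two in the phase are contained in it. Discarding the exceptions costs $O(n\log n)$.

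We claim that a tick lies in $O(k)$ spans. Among the indices whose spans contain it, let $j$ have the lowest line $\ell_{+j}$ at the tick. For any other such index $i$, linearity and Lemma 3.1 put $\ell_{+i}$ strictly above $\ell_{+j}$ at one end of the span of $j$. At that end, $i\in I_0\cup I_-$. Fewer than $4k$ indices lie in $I_0$ at one of the two ends. If $i\in I_-$, then it joined $I_-$ after its own span began, because $I_-$ only grows in the phase. It did so at a late tick, and there are at most $k$ of those. This proves the claim.

For a tick of a phase, with index $e$, put $\lambda=\theta u_e$. Call the tick *heavy* if $n\lambda\ge k^2$. By the claim, each heavy late tick lies in $O(k)$ of the excursions under consideration.

Now take one of these excursions, of an index $j$, that contains no heavy tick. List the segments of its phase that have $|I_0|\ge k$. The first and last segments of the excursion are on the list. Hence two consecutive members of the list, both within the excursion, have slopes $b\le w_j<b'$. The ticks between them are late and not heavy, and by (9) there is at least one. By (9) and (2), this pair of segments serves
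$$O\Big(1+\frac nk\sum(1+\lambda)\Big)$$
indices $j$, where the sum is over those ticks. It serves at most one excursion of each index.

Since there are at most $k$ late ticks, the number of excursions of level $k$ is
$$O(n\log n+V_k),\qquad V_k=\sum_{\text{late ticks in phases}}\min\{k,\,n\lambda/k\}. \tag{10}$$
Clearly $V_k\le k^2$. For a second estimate, put $\rho=(4+\alpha)/(4+2\alpha)<1$. Bounding a minimum by a weighted geometric mean gives
$$V_k\le k^{1-2\rho}n^\rho\sum\lambda^\rho .$$
The ticks of a phase have distinct indices, and $\theta^\rho\le\theta^{\alpha\rho}$. A phase with $T'$ late ticks therefore contributes to $\sum\lambda^\rho$ at most
$$\theta^\rho\sum_{e=1}^{T'}(n/e)^{\alpha\rho}=O\big((\theta n)^{\alpha\rho}\,T'^{\,1-\alpha\rho}\big).$$

At most one phase has both late ticks and other ticks, and it contributes $O(n^{\alpha\rho}k^{1-\alpha\rho})$. In every other phase with late ticks, $T'=T$ and
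$$\theta^{\alpha\rho}T^{1-\alpha\rho}\le2TR_0^{-\alpha\rho}\le2\sum_{\text{its ticks}}R^{-\alpha\rho},$$
with $R$ taken just before each tick. These values of $R$ are distinct positive integers below $2k$. Altogether, $\sum\lambda^\rho=O(n^{\alpha\rho}k^{1-\alpha\rho})$.

Put $k_*=n^{(1+\alpha)/(2+\alpha)}$. Since $(2+\alpha)\rho=2+\alpha/2$, the two estimates read
$$V_k=O\big(\min\{k^2,\ k_*^2(k_*/k)^{\alpha/2}\}\big).$$
Summing (10) over powers of two gives $O(n\log^2n+k_*^2)=O(k_*^2)$. ∎

For $\alpha>1$, we treat the ticks of the most probable letters separately, using Lemma 4.3.

**Theorem 5.3** *For the Zipf prior with fixed $1<\alpha\le(1+\sqrt5)/2$ and $c\ge0$, we have $K(\boldsymbol u)=O(n^{(3\alpha+1)/(2\alpha+1)}\log^{7/2}n)$.*

**Proof** Put $k=n^{2\alpha/(2\alpha+1)}$. Then $(n/k)^\alpha=\sqrt k$, and the claimed power of $n$ is $n\sqrt k$.

For a power of two $\xi\le n$, let $J=\{j:n/(2\xi)<j\le n/\xi\}$. The widths in $J$ are $\Theta(\xi^{-\alpha})$ and are separated by $\Omega(\xi^{1-\alpha}/n)$. Also, $\kappa(J)=O(\sqrt{n/\xi})$.

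An excursion of $j\in J$ contains a crossing at which the slope jumps from $b\le w_j$ to $b'>w_j$. Charge the excursion to one such crossing. By Lemma 3.1, crossings of lines $\ell_{+e}$ lower the slope, and returns from $I_-$ leave it negative. The charged crossing is therefore an exit of some $e$ into $I_-$. It is a tick of a phase, and $\theta>w_j$ by Lemma 5.1. With primes denoting values after the tick, $b'U'=bU+1$ and $U=U'+u_e$. Hence
$$b'-b=\frac{1+bu_e}{U'}\le\frac{1+w_ju_e}{R'}. \tag{11}$$

First consider the charged ticks with $e\le k\xi^{1-\alpha}$. By (8), they lie in $O(\xi^\alpha\log n)$ phases, so there are $O(k\xi\log n)$ of them. By Lemma 4.3, they receive $O(n\sqrt k\log^{5/2}n)$ charges in total.

For the other charged ticks, $u_e\le\sqrt k\,\xi^{\alpha(\alpha-1)}\le\xi\sqrt k$, because $\alpha(\alpha-1)\le1$. By (11) and the size of $J$, each receives
$$O\Big(1+\min\Big\{\frac n\xi,\ \frac{n\xi^{\alpha-1}}{R'}\Big\}+\frac{n\sqrt k}{R'}\Big)$$
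charges. The values $R'$ are distinct, so the total is
$$O\Big(\big(\min\{n^2/\xi,\ n\xi^{\alpha-1}\}+n\sqrt k\big)\log n\Big).$$
The minimum is at most $n^{2-1/\alpha}$. This is at most $n\sqrt k$, again because $\alpha(\alpha-1)\le1$. Sum over the $O(\log n)$ values of $\xi$ and apply Lemma 3.2(i). ∎

## 6 Number of Line Segments in the Worst Case

Both constructions in this section make $G$ change sign many times along many lines. The first shows that the dependence on $\kappa$ in Theorem 4.4 is necessary.

**Theorem 6.1** *For all large $n$ and every integer $k$ with $\sqrt n\le k\le n/4$, there is a prior with $\kappa=\Theta(k)$ and $K(\boldsymbol u)=\Omega(nk)$.*

**Proof** Give $k$ indices the prior value $4$ and the center $0$. Space the other $n-k$ prior values evenly over $[1,2]$. Then $\kappa=\Theta(k)$. Number these other indices $e=1,\dots,n-k$, and give them centers $-\sigma_e\varepsilon^e$ with signs $\sigma_e=\pm1$.

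The first $k$ lines $\ell_{+j}$ all equal $z=t/4$. By (3), the value of $G$ on this line at $\nu=\varepsilon^{-h-1/2}$ tends, as $\varepsilon\to0$, to
$$S_h=k+\sum_{e\le h}\sigma_e+\sum_{e>h}u_e/4 .$$
We have $S_0\le5n/8$. A negative sign lowers $S_h$ by an amount in $[5/4,3/2]$, and a positive sign raises it by an amount in $[1/2,3/4]$.

At most $n/2+2$ negative signs bring $S_h$ to $-1$ or below. We then choose the signs so that it swings between $S_h\ge1$ and $S_h\le-1$, using $O(1)$ indices per swing. This gives $\Omega(n)$ sign changes with $h<n-k$. For small $\varepsilon$, the last index stays in $I_0$ throughout. Lemma 3.2(ii) applies to all $k$ lines. ∎

A Zipf prior has no such large group of equal values. We instead place many bundles of lines along a parabola and produce an oscillation at each bundle.

**Theorem 6.2** *For the Zipf prior with any fixed $\alpha>0$ and $c\ge0$,*
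$$K(\boldsymbol u)=\Omega(n^{1+\alpha/\gamma}),\qquad\gamma=\max\{\alpha+2,\ 2\alpha+1\}.$$
*Thus Theorem 5.2 is tight, and Theorem 5.3 is tight up to logarithmic factors.*

**Proof** Let $n$ be large, $k=\lceil n^{1-1/\gamma}\rceil$ and $L=u_{2k}$. Then $L=\Theta(n^{\alpha/\gamma})$ and $L\le n^{\alpha/\gamma}$. The choice of $\gamma$ gives
$$L^2\le k,\qquad nL\le k^2,\qquad k=o(n).$$
Let $t_i=1/8+200(i-1)/L$ for $i=1,\dots,B$, where $B=\Theta(L)$ is maximal subject to $t_B\le1/4$. Put $X_i=(t_i,z_i)$ with $z_i=t_i^2/2$. Consecutive values $z_i$ differ by at least $25/L$.

*The centers.* We divide the indices into four disjoint groups.

1. The *base* consists of the last $k$ indices, with center $-1/20$. Their prior values lie in $[1,2]$; let $U_0\in[k,2k]$ be their sum. At $X_i$ they have $x_e=u_e(t_i/2+1/(20t_i))\in(0,0.925]$. They contribute $\psi(t_i)$ to $G$, where $\psi(t)=U_0(t/2+1/(20t))$. On $[1/8,1/4]$ we have $0<\psi\le k$ and $\psi'\le-0.3k$.

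2. The *probes* of $X_i$ are the indices $j$ with $w_j\in[t_i,t_i+L/k]$. We choose their centers so that $\ell_{+j}$ passes through $X_i$. Each $X_i$ has $\Theta(nL/k)=O(k)$ probes. All probes together number at most $(4^{-1/\alpha}-8^{-1/\alpha}+o(1))n\le n/3$. Any other point $X_{i'}$ lies above such a line by
$$(t_{i'}-t_i)\big((t_{i'}+t_i)/2-w_j\big)>0,$$
because $L/k\le1/L$. Hence every probe contributes $1$ to $G$ at each of $X_1,\dots,X_B$.

3. The *narrow* indices are drawn from $k+1,\dots,2k$, and have prior values in $[L,2^\alpha L]$. Each is attached to one $X_i$ and has its center within $1/L$ of $z_i$. It contributes $1$ near $X_{i'}$ for $i'>i$, and $-1$ near $X_{i'}$ for $i'<i$.

4. All remaining indices are *ballast*, with centers $\pm1$. Each contributes the same sign near all the $X_i$, and we may choose that sign.

Put $C=\lceil8k/L\rceil$. To $X_i$ we attach $n_i=2C+1+f_i$ narrow indices, of three kinds.

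- There are $2C$ *switches*, $C$ upper and $C$ lower, in an order chosen below. For the switch in position $h$, put $\varepsilon_h=\varepsilon^{2C+1-h}$. Its center is determined by $t_ix_e(X_i)=t_i-\varepsilon_h$ if it is upper, and by $t_ix_e(X_i)=-t_i-\varepsilon_h$ if it is lower. Together the switches contribute $-\eta_i$ to $G(X_i)$, where $0\le\eta_i<1$ for small $\varepsilon>0$.
- There is one *tuner*, whose value $v_i=x_e(X_i)\in[-1,1]$ we may choose.
- There are $f_i$ *fillers*, with center $z_i-1/L$. Each contributes $1$ near $X_i$.

*Making $G(X_i)$ vanish.* Let $N=\sum_in_i$, and write the total contribution of the probes and the ballast as $\sigma+N$. Put $y_i=1+v_i+2f_i$, which can be any nonnegative number. Then
$$G(X_i)=\sigma+\psi(t_i)+2\sum_{i'<i}n_{i'}+2C-\eta_i+y_i .$$
Let $\sigma$ be the largest integer of the parity of $n-k$ with $\sigma+\psi(t_1)+2C\le0$. Solve $G(X_i)=0$ for $y_1,y_2,\dots$ in turn. We get $y_1\ge0$. Since $2n_i\le4C+2+y_i$, we also get
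$$y_{i+1}\ge\psi(t_i)-\psi(t_{i+1})-4C-3\ge60k/L-4C-3\ge0 .$$
The equation at $X_B$ gives $2N\le\psi(t_1)-\psi(t_B)+4C+5\le2k$, so there are enough narrow indices. The sum required of the ballast has the right parity and has absolute value at most $n/3+O(k)$. There are at least $2n/3-2k$ ballast indices, so it can be realized.

*The oscillation at $X_i$.* Let $w$ be the width of a probe of $X_i$, and let $Y=X_i+s(1,w)$ for small $s>0$. Write $g_e=tF(x_e)$. Since $\Gamma(X_i)=0$,
$$\Gamma(Y)=\sum_eD_e,\qquad D_e=g_e(Y)-(1+s/t_i)\,g_e(X_i).$$
The terms are as follows.

- The ballast, the fillers, and all probes and narrow indices of other points contribute $0$. This holds in a neighborhood of $X_i$ that does not depend on $\varepsilon$.
- The base contributes $s(U_0w-\psi(t_i))=s(-\Lambda+O(L))$, where $\Lambda=\psi(t_i)-U_0t_i\in[0.075k,\,0.675k]$.
- A probe $e$ of $X_i$ contributes $s\min\{0,u_ew-1\}=O(sL/k)$. Together these contribute $O(sL)$.
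- The tuner contributes $O(sL)$, whatever the value of $v_i$.
- An upper switch in position $h$ contributes $\min\{\varepsilon_h,(u_ew-1)s\}+s\varepsilon_h/t_i$.
- A lower switch in position $h$ contributes $\max\{0,(u_ew+1)s-\varepsilon_h\}$.

Take $s=s_h=\varepsilon^{2C+1/2-h}$ for $0\le h\le2C$. As $\varepsilon\to0$, the ratio $\varepsilon_{h'}/s_h$ tends to $0$ for $h'\le h$ and to $\infty$ for $h'>h$. Replacing $w$ by $t_i$ in the switch terms changes $\Gamma(Y)/s$ by $O(CL\cdot L/k)=O(L)$.

Hence there is a constant $C_0$, independent of the order of the switches, such that for sufficiently small $\varepsilon$,
$$|\Gamma(Y)/s_h-S_h|<C_0L,$$
where
$$S_h=-\Lambda+\sum_{\substack{e\text{ upper}\\ \text{position}>h}}(u_et_i-1)+\sum_{\substack{e\text{ lower}\\ \text{position}\le h}}(u_et_i+1).$$
As $h$ passes an upper switch, $S_h$ falls by $\Theta(L)$. As it passes a lower switch, $S_h$ rises by $\Theta(L)$. Initially, $S_0\ge C(L/8-1)-0.675k>0$.

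We now choose the order. Take upper switches until $S_h\le-C_0L$, then lower switches until $S_h\ge C_0L$, and keep alternating. When one kind runs out, append the rest. After the first descent, the terms of the unused upper switches sum to at least $\Lambda-O(L)=\Omega(k)$. Thus $\Omega(k/L)$ switches of each kind remain, and each later swing uses $O(1)$ of them.

With the orders fixed, take $\varepsilon$ sufficiently small. Then $G$ changes sign $\Omega(k/L)$ times near $X_i$ along the line $\ell_{+j}$ of every probe $j$ of $X_i$. The base lies in $I_0$ there. Lemma 3.2(ii) gives
$$K(\boldsymbol u)=\Omega\Big(L\cdot\frac{nL}{k}\cdot\frac kL\Big)=\Omega(nL)=\Omega(n^{1+\alpha/\gamma}).\qquad∎$$

## 7 Conclusions

For unit multiplicities, a nearly quadratic relaxation path requires many nearly equal prior probabilities. For the classical Zipf prior, the worst case over all observed distributions is $\Theta(n^{4/3})$. Our lower bound uses very finely tuned observations, so it is consistent with the roughly linear counts that Dubiner and Singer found for sampled data.

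Two gaps remain. We have not determined the exponent for Zipf priors with $\alpha>(1+\sqrt5)/2$, where it lies between $(3\alpha+1)/(2\alpha+1)$ and $3/2$. We also do not know whether the term $\sqrt n$ in Theorem 4.4 is needed when $\kappa$ is much smaller than $\sqrt n$.
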